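\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\HB}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\mathrm{OT}_\gamma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof that the Sinkhorn Information Matrix Is Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sinkhorn information matrix (SIM), the Hessian of the Sinkhorn divergence along a push-forward model.
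Shen, Wang, Ribeiro and Hassani proved that $\OM(\log\frac1\epsilon)$ function operations and integrations suffice to compute it to accuracy $\epsilon$.
We give a short, self-contained proof of this theorem.
The Sinkhorn iterates converge geometrically, while their third derivatives with respect to the cost grow at most polynomially in the number of steps.
Taylor's formula then forces their second derivatives to converge geometrically.
The argument needs neither the Birkhoff--Hopf theorem nor the implicit function theorem, and it applies to every $C^2$ ground cost.
The same estimate gives the stability of the empirical SIM in the bounded Lipschitz metric.
\end{abstract}

\section{Introduction}
Consider a generative model $\alpha_\theta={T_\theta}_\sharp\mu$.
Here $\mu$ is a probability measure on a latent space $\Z\subseteq\R^{\bar q}$, the measurable map $T_\theta$ sends $\Z$ into a compact set $\X\subseteq\R^q$, and $\theta$ ranges over an open set $\Theta\subseteq\R^d$.
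To minimize a functional of $\alpha_\theta$, the Sinkhorn natural gradient method of \citet{shen} preconditions the gradient with the \emph{Sinkhorn information matrix (SIM)}
\begin{equation}\label{eq:sim}
\HB(\theta):=\nabla^2_{\theta'}\,\SM(\alpha_{\theta'},\alpha_\theta)\big|_{\theta'=\theta},
\end{equation}
where $\SM$ is the Sinkhorn divergence.
Their main theorem says that the cost of computing $\HB(\theta)$ is logarithmic in the reciprocal of the accuracy.
A second theorem says that $\HB(\theta)$ is stable when $\mu$ is replaced by a sample.

Their proof expresses the Hessian through the optimal Sinkhorn potential, its first two spatial derivatives, and its Fr\'echet derivative in $\theta$.
Each of these four objects is approximated, and the errors are followed through every term of the expression.
This takes the Birkhoff--Hopf theorem and eleven lemmas.
Stability takes a further appendix.

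We work with the Sinkhorn iterates directly and never need a formula for the derivatives of their limit.
Our contributions are the following.
\begin{enumerate}
\item We show that two derivatives of the Sinkhorn iterates converge geometrically, for arbitrary marginals (Proposition~\ref{prop:deriv}).
The only information about derivatives that we use is a crude upper bound on their size.
\item We deduce the computability theorem in full (Theorem~\ref{thm:main}).
The estimator is the Hessian of the truncated Sinkhorn algorithm.
The proof also shows that the Hessian \eqref{eq:sim} exists, and it does not need the Hessian of the ground cost to be Lipschitz.
\item We deduce the stability theorem from the same proposition (Theorem~\ref{thm:stab}).
Here we state a condition on the mixed derivative of the ground cost that the original does not list, and we show why some such condition is needed (Remark~\ref{rem:mixed}).
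\end{enumerate}

\noindent\textbf{Notation:}
We write $\langle f,\alpha\rangle=\int f\dd\alpha$, $(f\oplus g)(x,y)=f(x)+g(y)$ and $\osc f=\sup f-\inf f$.
The set of couplings of $\alpha$ and $\beta$ is $\Pi(\alpha,\beta)$.
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\infty$ is the supremum norm.
Differentiability is meant in the Fr\'echet sense.
Second derivatives are therefore symmetric, but they need not be continuous.

\section{Related Work on Differentiating Entropic Transport}
The usual route to second derivatives is the implicit function theorem, applied to the optimality system in a function space.
In this way \citet{cpt} show that the transport value is analytic in the cost, and \citet{ccl} show that the potentials are smooth under displacement of the marginals.
\citet{llmst} use the same tool to express the Hessian of $\SM$ on the diagonal through $(\mathrm{id}-K^2)^{-1}$, where $K$ is the self-transport operator; see also \citet{mx}.
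Their formula describes the geometry, which we do not attempt.
To obtain computability from it, however, one must still approximate the potential and its gradient, truncate the inverse, and control how these errors interact.

Differentiating through the Sinkhorn algorithm is common practice \citep{gpc}.
The closest result to Proposition~\ref{prop:deriv} is due to \citet{pv}.
For finitely supported marginals, they prove linear convergence of the first derivatives of the computed plans.
Their proof combines the Hilbert metric with a Perron--Frobenius analysis of the Jacobian of the iteration.
Ours needs no spectral information and covers general marginals, as the computability theorem requires.

The individual tools below are known.
Linear convergence of the algorithm goes back to \citet{fl}.
The elementary Doeblin-type proof that we include follows the approach of \citet{vialard} and \citet{mt}.
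Bounding an intermediate derivative by a lower and a higher one is the Landau--Kolmogorov inequality.
\citet[Appendix B.2]{shen} already use it for the spatial derivatives of the potentials.
Comparing two transport problems along a coupling of their marginals is the method of \citet{ccl}, and Wasserstein stability of the iterates was proved by \citet{ddd}.
What we add is to interpolate in the \emph{cost}, where a bound that deteriorates with every iteration is good enough.

\section{Preliminaries}
Fix $\gamma>0$ and a ground cost $c:\X^2\to[0,M_c]$.
For probability measures $\alpha,\beta$ on any measurable space $\Y$ and a bounded measurable $C:\Y^2\to\R$, put
\[
W_{\alpha,\beta}(C):=\inf_{\pi\in\Pi(\alpha,\beta)}\ \langle C,\pi\rangle+\KL(\pi\,\|\,\alpha\otimes\beta).
\]
On $\Y=\X$, the entropy-regularized transport cost and the Sinkhorn divergence are
\[
\OT(\alpha,\beta)=\gamma W_{\alpha,\beta}(c/\gamma),\qquad
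\SM(\alpha,\beta)=\OT(\alpha,\beta)-\tfrac12\OT(\alpha,\alpha)-\tfrac12\OT(\beta,\beta).
\]

\paragraph{The Sinkhorn Iterates.}
Starting from $f_0=0$, define
\begin{equation}\label{eq:sinkhorn}
g_k(y)=-\log\int e^{f_k(x)-C(x,y)}\dd\alpha(x),\qquad
f_{k+1}(x)=-\log\int e^{g_k(y)-C(x,y)}\dd\beta(y).
\end{equation}
We follow the sum $U_k:=f_k\oplus g_k$, which does not change when a constant is added to $f_k$.

\paragraph{The Model of Computation.}
We count operations as \citet{shen} do.
A simple function operation is pointwise arithmetic, $\exp$ or $\log$.
Functions may be vector- or matrix-valued, and $c$, $T_\theta$ and their first two derivatives are given.
Integrands may contain $\nabla_\theta T_\theta(z)$, so integration with respect to $\alpha_\theta$ is carried out in the latent variable, against $\mu$.
The same is done in their Appendix B.1.

\begin{assumption}\label{ass:main}
The cost $c$ is $C^2$ in a neighborhood of $\X^2$.
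For each $z$, the map $\theta\mapsto T_\theta(z)$ is twice differentiable, and its first two derivatives are bounded on $\Theta\times\Z$.
\end{assumption}

\begin{remark}
The conditions on $T_\theta$ are those of \citet[Appendix B]{shen}.
They work with a symmetric cost and require $c$, $\nabla_1c$ and $\nabla_{11}^2c$ to be Lipschitz in the first argument.
Joint differentiability of $c$ is implicit in their treatment of $\OT(\alpha_\theta,\alpha_\theta)$.
It also follows from their listed conditions, read in a neighborhood of $\X^2$.
Indeed, a function that is uniformly $C^{2,a}$ in each of two variables, with $0<a<1$, is locally $C^{2,a}$ jointly \citep{journe}.
We mention this fact only to compare hypotheses.
\end{remark}

\section{Methodology}
In this section the marginals $\alpha,\beta$ on $\Y$ are fixed and only the cost varies.
We begin with the classical convergence result, which is proved in Appendix~\ref{app:conv}.

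\begin{proposition}[Convergence of the iterates]\label{prop:conv}
Let $\osc C\le m$ and $\lambda=1-e^{-m}$. Then
\[
\|U_{k+1}-U_k\|_\infty\le m\lambda^{2k}.
\]
The uniform limit $U$ of $U_k$ satisfies $W_{\alpha,\beta}(C)=\langle U,\alpha\otimes\beta\rangle$, and $e^{U-C}\alpha\otimes\beta$ is an optimal coupling.
\end{proposition}

Now let $C=C_\eta$ depend on a parameter $\eta$ in an open subset of a Euclidean space, and write $\nabla=\nabla_\eta$.
Suppose that $C_\eta(x,y)$ is twice differentiable in $\eta$, and that there are constants $M\ge0$ and $L>0$ with
\begin{equation}\label{eq:bounds}
0\le C_\eta\le M,\qquad \|\nabla C_\eta\|\le L,\qquad \|\nabla^2C_\eta\|\le L^2\qquad\text{at all }(\eta,x,y).
\end{equation}
Each half-step of \eqref{eq:sinkhorn} takes a function $a$ of one variable and returns a function $b$ of the other, by integrating against $\nu\in\{\alpha,\beta\}$.
Put $\ell=a+b-C$.
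Then $\int e^\ell\dd\nu=1$, so $\E[\,\cdot\,]:=\int(\cdot)\,e^\ell\dd\nu$ is an average over the variable of $a$.
Differentiating $\int e^\ell\dd\nu=1$ gives $\E[\nabla\ell]=0$ and $\E[\nabla^2\ell+\nabla\ell\,\nabla\ell^\top]=0$.
Since $b$ does not depend on the integration variable, the half-step and its derivatives read
\begin{equation}\label{eq:step}
b=-\log\int e^{a-C}\dd\nu,\qquad
\nabla b=\E[\nabla C-\nabla a],\qquad
\nabla^2b=\E\big[\nabla^2C-\nabla^2a-\nabla\ell\,\nabla\ell^\top\big].
\end{equation}
By induction, each iterate and its first two derivatives are bounded, which justifies differentiating under the integral.

\begin{proposition}[Convergence of the derivatives]\label{prop:deriv}
Assume \eqref{eq:bounds} and put $\lambda=1-e^{-M-3}$.
Then $U$ is twice differentiable in $\eta$.
There is a constant $K$, depending only on $M$, such that at all $(\eta,x,y)$,
\[
\|\nabla^jU\|\le KL^j\quad\text{and}\quad\|\nabla^jU-\nabla^jU_k\|\le KL^j\lambda^{k/2}\qquad(j=0,1,2,\ \ k\ge0).
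\]
\end{proposition}

\begin{proof}[Proof sketch]
Along a line in parameter space, replace the cost by its quadratic Taylor polynomial.
This leaves the first two derivatives of the iterates at the base point unchanged.
Averaging does not increase the supremum norm, so the first three derivatives of $U_k$ are $\OM(k)$, $\OM(k^3)$ and $\OM(k^5)$.
Thus $U_{k+1}-U_k$ has size $\OM(\lambda^{2k})$ and third derivative $\OM(k^5)$.
By Taylor's formula its second derivative is $\OM(k^5\lambda^{2k/3})$, which is summable.
Appendix~\ref{app:deriv} contains the full proof.
\end{proof}

\section{Sinkhorn Information Matrix}
To apply these results to SIM, we move the parameter from the marginals into the cost.
The proofs for this section are in Appendix~\ref{app:sim}.

\begin{proposition}[Transport in the latent space]\label{prop:lift}
Let $\nu$ be a probability measure on $\Y$, and let $T,T':\Y\to\X$ be measurable.
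Then $\OT(T_\sharp\nu,T'_\sharp\nu)=\gamma W_{\nu,\nu}(C)$, where $C(x,y)=c(T(x),T'(y))/\gamma$.
\end{proposition}

Take $\Y=\Z$, $\alpha=\beta=\mu$ and $\eta=(\theta,\phi)\in\Theta^2$, and set
\begin{equation}\label{eq:latent}
C_\eta(z,w):=\tfrac1\gamma\,c\big(T_\theta(z),T_\phi(w)\big),\qquad
\Omega(\theta,\phi):=\OT(\alpha_\theta,\alpha_\phi)=\gamma W_{\mu,\mu}(C_\eta).
\end{equation}
By Assumption~\ref{ass:main} and the chain rule, \eqref{eq:bounds} holds with $M=M_c/\gamma$ and some $L$ that does not depend on $\mu$.
For a $2d\times2d$ matrix $B$ with $d\times d$ blocks $B_{ij}$, write
\[
\Lambda(B):=\tfrac12\,(B_{11}-B_{12}-B_{21}-B_{22}).
\]
The estimator runs the recursion \eqref{eq:step} at the single point $\eta=(\theta,\theta)$, starting from zero, and returns
\begin{equation}\label{eq:estimator}
\HB_k(\theta):=\gamma\,\Lambda\big(\langle\nabla^2f_k+\nabla^2g_k,\ \mu\rangle\big).
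\end{equation}

\begin{theorem}[Computability of SIM]\label{thm:main}
Under Assumption~\ref{ass:main}, the Hessian $\HB(\theta)$ exists at every $\theta\in\Theta$.
For every $\epsilon>0$, we have $\|\HB_k(\theta)-\HB(\theta)\|\le\epsilon$ as soon as
\[
k\ \ge\ 2e^{M_c/\gamma+3}\,\log\frac{2\gamma KL^2}{\epsilon},
\]
with $K$ as in Proposition~\ref{prop:deriv}.
Computing $\HB_k(\theta)$ takes $6k+4$ integrations and $\OM(k+1)$ simple function operations.
Hence accuracy $\epsilon$ costs $\OM(\log\frac1\epsilon)$ of each.
\end{theorem}

The bound is uniform in $\theta$ and $\mu$.
The factor in front of the logarithm is of order $e^{M_c/\gamma}$, the same order as the Birkhoff--Hopf rate gives in the original proof.

\section{Empirical Estimator of SIM}
Let $\bar\mu$ be a second probability measure on $\Z$, and define $\bar\HB(\theta)$ by \eqref{eq:sim} with $\bar\mu$ in place of $\mu$.
When $\bar\mu$ is the empirical measure of a sample, this is the empirical SIM (eSIM) of \citet{shen}.
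Theorem~\ref{thm:main} applies to it, and the integrals become finite sums.
We compare it with SIM in the bounded Lipschitz metric
\[
d_{bl}(\mu,\bar\mu):=\sup\big\{|\langle\xi,\mu\rangle-\langle\xi,\bar\mu\rangle|:\ \|\xi\|_\infty\le1,\ \xi\text{ is $1$-Lipschitz}\big\}.
\]

\begin{theorem}[Stability of eSIM]\label{thm:stab}
Let Assumption~\ref{ass:main} hold and fix $\theta\in\Theta$.
Suppose that $c$ is symmetric, that $\nabla^2_{12}c$ is Lipschitz on $\X^2$, and that $T_\theta(z)$ and $\nabla_\theta T_\theta(z)$ are Lipschitz in $z$.
Then
\[
\|\bar\HB(\theta)-\HB(\theta)\|=\OM\big(d_{bl}(\mu,\bar\mu)\big),
\]
with a constant that does not depend on $\mu$ or $\bar\mu$.
\end{theorem}

The proof, in Appendix~\ref{app:esim}, couples $\mu$ with $\bar\mu$.
The change of measure then becomes another change of cost.

\begin{remark}[The mixed derivative]\label{rem:mixed}
The two Lipschitz conditions in $z$ are also used by \citet[Appendix C]{shen}.
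They write out only the cross term of $\SM$, and accordingly list a condition on $\nabla^2_{11}c$ but none on $\nabla^2_{12}c$.
A bound that is uniform in the measures does need a condition on the latter.
To see this, take $\X=[-\frac12,\frac12]$, $\Z=\Theta=(-\frac14,\frac14)$, $T_\theta(z)=z+\theta$ and
\[
c(x,y)=1+xy(x+y)\log(x^2+y^2),\qquad c(0,0)=1.
\]
This cost is symmetric, $C^2$, and positive on $\X^2$.
Away from the origin, $\partial_x^3c$ is smooth and homogeneous of degree zero, so $\partial_x^2c$ is uniformly Lipschitz in $x$.
Since $\OT(\delta_x,\delta_y)=c(x,y)$, the latent measure $\delta_z$ gives $\HB(0)=-\partial_x\partial_yc(z,z)=-8z\log|z|+\OM(|z|)$.
This vanishes at $z=0$ and is not $\OM(|z|)$, whereas $d_{bl}(\delta_z,\delta_0)=|z|$.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Carlier et al.(2022a)]{ccl}
G.~Carlier, L.~Chizat, and M.~Laborde.
Displacement smoothness of entropic optimal transport. arXiv:2210.00225, 2022.

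\bibitem[Carlier et al.(2022b)]{cpt}
G.~Carlier, P.~Pegon, and L.~Tamanini.
Convergence rate of general entropic optimal transport costs. arXiv:2206.03347, 2022.

\bibitem[Deligiannidis et al.(2021)]{ddd}
G.~Deligiannidis, V.~De Bortoli, and A.~Doucet.
Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.

\bibitem[Dudley(2002)]{dudley}
R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[Franklin and Lorenz(1989)]{fl}
J.~Franklin and J.~Lorenz.
On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 114--115:717--735, 1989.

\bibitem[Genevay et al.(2018)]{gpc}
A.~Genevay, G.~Peyr\'e, and M.~Cuturi.
Learning generative models with Sinkhorn divergences. In \emph{AISTATS}, 2018.

\bibitem[Journ\'e(1988)]{journe}
J.-L. Journ\'e.
A regularity lemma for functions of several variables. \emph{Revista Matem\'atica Iberoamericana}, 4:187--193, 1988.

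\bibitem[Lavenant et al.(2024)]{llmst}
H.~Lavenant, J.~Luckhardt, G.~Mordant, B.~Schmitzer, and L.~Tamanini.
The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

\bibitem[M\'erigot and Thibert(2021)]{mt}
Q.~M\'erigot and B.~Thibert.
Optimal transport: discretization and algorithms. In \emph{Handbook of Numerical Analysis}, volume~22, 2021.

\bibitem[Mordant and Xu(2026)]{mx}
G.~Mordant and L.~Xu.
Convergence of the Sinkhorn Riemannian metric for finitely supported measures. arXiv:2609.14651, 2026.

\bibitem[Pauwels and Vaiter(2022)]{pv}
E.~Pauwels and S.~Vaiter.
The derivatives of Sinkhorn--Knopp converge. arXiv:2207.12717, 2022.

\bibitem[Shen et al.(2020)]{shen}
Z.~Shen, Z.~Wang, A.~Ribeiro, and H.~Hassani.
Sinkhorn natural gradient for generative models. In \emph{NeurIPS}, 2020. arXiv:2011.04162.

\bibitem[Vialard(2019)]{vialard}
F.-X. Vialard.
An elementary introduction to entropic regularization and proximal methods for numerical optimal transport. Lecture notes, 2019.
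\end{thebibliography}

\appendix
\section{Appendix on Methodology}
\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
\paragraph{Contraction.}
Write $\A f(y)=-\log\int e^{f-C(\cdot,y)}\dd\alpha$.
For bounded measurable $f$ and $u$, let $\rho_{s,y}$ and $\rho_s$ be the probability measures proportional to $e^{f+su-C(\cdot,y)}\alpha$ and $e^{f+su}\alpha$.
Differentiating $\A(f+su)$ in $s$ gives
\begin{equation}\label{eq:average}
\A(f+u)(y)-\A f(y)=-\int_0^1\langle u,\rho_{s,y}\rangle\dd s.
\end{equation}
The density of $\rho_{s,y}$ with respect to $\rho_s$ is $e^{-C(\cdot,y)}/\langle e^{-C(\cdot,y)},\rho_s\rangle\ge e^{-m}$.
So $\rho_{s,y}$ is the sum of $e^{-m}\rho_s$, which does not depend on $y$, and a nonnegative measure of mass $\lambda$.
Hence the oscillation of \eqref{eq:average} in $y$ is at most $\lambda\osc u$.
The same holds for the other half-step.
Since $\osc(f_1-f_0)=\osc f_1\le m$ by \eqref{eq:sinkhorn}, we obtain $\osc(f_{k+1}-f_k)\le m\lambda^{2k}$.
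By \eqref{eq:average}, each value of $g_{k+1}-g_k$ is minus an average of $f_{k+1}-f_k$.
Therefore
\[
\|U_{k+1}-U_k\|_\infty\le\osc(f_{k+1}-f_k)\le m\lambda^{2k}.
\]

\paragraph{The limit.}
By \eqref{eq:sinkhorn}, $\int e^{U_k-C}\dd\alpha(x)=1$ and $\int e^{U_k-C}\dd\beta(y)=e^{f_k-f_{k+1}}$.
The last function has $\alpha$-mean $1$ by Fubini, and the oscillation of its logarithm tends to $0$.
It thus tends to $1$ uniformly, so $\pi^*:=e^{U-C}\alpha\otimes\beta$ is a coupling.
Every coupling $\pi$ satisfies $\langle U,\pi\rangle=\langle U,\alpha\otimes\beta\rangle$, because this holds for each $U_k=f_k\oplus g_k$.
Consequently
\[
\langle C,\pi\rangle+\KL(\pi\,\|\,\alpha\otimes\beta)=\langle U,\alpha\otimes\beta\rangle+\KL(\pi\,\|\,\pi^*).
\]
The last term is nonnegative and vanishes at $\pi=\pi^*$. \qed

\subsection{Proof of Proposition~\ref{prop:deriv}}\label{app:deriv}
Fix $\eta$ and a vector $h$ with $\|h\|=1/L$, and consider the costs
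\[
Q_t:=C_\eta+t\,h^\top\nabla C_\eta+\tfrac{t^2}{2}\,h^\top\nabla^2C_\eta\,h,\qquad -1\le t\le1.
\]
Primes denote derivatives in $t$, and suprema now run over $t$ as well.
By \eqref{eq:bounds},
\[
\osc Q_t\le M+3,\qquad |Q_t'|\le2,\qquad |Q_t''|\le1,\qquad Q_t'''=0.
\]
The costs $Q_t$ and $C_{\eta+th}$ have the same value and the same first two derivatives at $t=0$.
By \eqref{eq:step} and induction, so do their iterates.
We may therefore work with the iterates for $Q_t$, which are smooth in $t$.
Denote their sums by $V_k$.

\paragraph{Polynomial growth.}
A third differentiation of $\int e^\ell\dd\nu=1$ gives $\E[\ell'''+3\ell'\ell''+(\ell')^3]=0$.
Together with \eqref{eq:step}, this shows that each half-step $a\mapsto b$, with $\ell=a+b-Q$, obeys
\begin{align*}
\|b'\|_\infty&\le\|a'\|_\infty+2,\\
\|b''\|_\infty&\le\|a''\|_\infty+1+\|\ell'\|_\infty^2,\\
\|b'''\|_\infty&\le\|a'''\|_\infty+3\|\ell'\|_\infty\|\ell''\|_\infty+\|\ell'\|_\infty^3.
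\end{align*}
We start from $f_0=0$.
During the first $n$ half-steps, the first line gives $b',\ell'=\OM(n)$.
The second then gives $b'',\ell''=\OM(n^3)$, and the third gives $b'''=\OM(n^5)$.
All these constants are absolute.

\paragraph{Interpolation.}
Fix $(x,y)$, and put $\psi(t)=(V_{k+1}-V_k)(x,y)$ and $\tau=\lambda^{2k/3}\le1$.
Proposition~\ref{prop:conv} gives $\|\psi\|_\infty\le(M+3)\tau^3$, and we have just seen that $\|\psi'''\|_\infty=\OM((k+1)^5)$.
Subtracting and adding the Taylor expansions of $\psi(\tau)$ and $\psi(-\tau)$ yields
\[
|\psi'(0)|\le\frac{\|\psi\|_\infty}{\tau}+\frac{\tau^2}{6}\|\psi'''\|_\infty,\qquad
|\psi''(0)|\le\frac{4\|\psi\|_\infty}{\tau^2}+\frac{\tau}{3}\|\psi'''\|_\infty.
\]
So $|\psi(0)|$, $|\psi'(0)|$ and $|\psi''(0)|$ are all at most $K_1(k+1)^5\tau$, where $K_1$ depends only on $M$.
The direction of $h$ was arbitrary and Hessians are symmetric.
Hence, at all $(\eta,x,y)$,
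\[
\|\nabla^j(U_{k+1}-U_k)\|\le K_1L^j(k+1)^5\lambda^{2k/3}\qquad(j=0,1,2).
\]
Thus $U_k$, $\nabla U_k$ and $\nabla^2U_k$ converge uniformly.
It follows that $U$ is twice differentiable and that $\nabla^jU_k\to\nabla^jU$.
Summing the tail gives
\[
\|\nabla^jU-\nabla^jU_k\|\le K_1L^j\lambda^{k/2}\sum_{i\ge0}(i+1)^5\lambda^{i/6}.
\]
The bound on $\nabla^jU$ follows from the case $k=0$, because \eqref{eq:step} gives $|U_0|\le M$, $\|\nabla U_0\|\le L$ and $\|\nabla^2U_0\|\le5L^2$. \qed

\section{Appendix on SIM}\label{app:sim}
\subsection{Proof of Proposition~\ref{prop:lift}}
Let $f_k,g_k$ be the iterates on $\X$ for the cost $c/\gamma$ and the marginals $T_\sharp\nu$, $T'_\sharp\nu$.
By a change of variables in \eqref{eq:sinkhorn}, the iterates on $\Y$ for the cost $C$ and the marginals $\nu,\nu$ are $f_k\circ T$ and $g_k\circ T'$.
The integral of $U_k$ against the product of the marginals is therefore the same in both problems.
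Let $k\to\infty$ and use Proposition~\ref{prop:conv}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:latent} and Proposition~\ref{prop:conv}, $\Omega=\gamma\langle U,\mu\otimes\mu\rangle$.
By Proposition~\ref{prop:deriv} and dominated convergence, $\Omega$ is twice differentiable, with $\nabla^2\Omega=\gamma\langle\nabla^2U,\mu\otimes\mu\rangle$.
Now
\[
\SM(\alpha_{\theta'},\alpha_\theta)=\Omega(\theta',\theta)-\tfrac12\Omega(\theta',\theta')-\tfrac12\Omega(\theta,\theta).
\]
So $\HB(\theta)$ exists, and with $B=\nabla^2\Omega(\theta,\theta)$ it equals
\begin{equation}\label{eq:blocks}
\HB(\theta)=B_{11}-\tfrac12(B_{11}+B_{12}+B_{21}+B_{22})=\Lambda(B).
\end{equation}
The estimator \eqref{eq:estimator} is the same expression with $U_k$ in place of $U$.
The linear map $\Lambda$ has norm at most $2$, so Proposition~\ref{prop:deriv} gives
\[
\|\HB_k(\theta)-\HB(\theta)\|\le2\gamma KL^2\lambda^{k/2}\le2\gamma KL^2\exp\big(-\tfrac k2e^{-M_c/\gamma-3}\big).
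\]
This is at most $\epsilon$ for the stated $k$.
Reaching $g_k$ takes $2k+1$ half-steps \eqref{eq:step}.
Each uses three integrations and a fixed number of simple function operations, and \eqref{eq:estimator} adds one more integration. \qed

\section{Appendix on eSIM}\label{app:esim}
\subsection{Proof of Theorem~\ref{thm:stab}}
Since $c$ is symmetric, $\Omega(\theta,\phi)=\Omega(\phi,\theta)$.
Hence $B_{11}=B_{22}$ and $B_{12}=B_{21}$ in \eqref{eq:blocks}, and
\[
\HB(\theta)=-\nabla_\theta\nabla_\phi\,\Omega\big|_{\phi=\theta}.
\]
Compare \citet[Eq.~(7)]{llmst}.
The same identity holds for $\bar\HB$ and the function $\bar\Omega$ built from $\bar\mu$.

\paragraph{A common latent space.}
Let $\kappa\in\Pi(\mu,\bar\mu)$.
We work on $\Y=\Z^2$, with points $x=(z,\bar z)$ and $y=(w,\bar w)$, and write $W=W_{\kappa,\kappa}$.
With $C_\eta$ from \eqref{eq:latent}, define
\[
D(x,y)=C_\eta(\bar z,\bar w)-C_\eta(z,w),\qquad C^s(x,y)=C_\eta(z,w)+sD(x,y)\quad(0\le s\le1).
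\]
Proposition~\ref{prop:lift} gives $\Omega=\gamma W(C^0)$ and $\bar\Omega=\gamma W(C^1)$.
Let $p^s=e^{U^s-C^s}$ be the optimal density for $C^s$ from Proposition~\ref{prop:conv}.
It is jointly measurable in $(s,x,y)$, because the iterates are.
Every $C^s$ satisfies \eqref{eq:bounds} with the same $M$ and $L$.
By Proposition~\ref{prop:deriv}, the functions $p^s$, $\nabla p^s$ and $\nabla^2p^s$ are bounded uniformly in $s$, $\eta$, $x$, $y$ and $\kappa$.

Put $G(s)=\langle Dp^s,\kappa\otimes\kappa\rangle$.
For $s<t$, use the optimal coupling of each of the costs $C^s,C^t$ as a competitor for the other.
This gives
\[
(t-s)\,G(t)\le W(C^t)-W(C^s)\le(t-s)\,G(s).
\]
So $G$ is monotone, and summing over finer and finer partitions of $[0,1]$ yields
\begin{equation}\label{eq:envelope}
\bar\Omega-\Omega=\gamma\int_0^1\langle Dp^s,\kappa\otimes\kappa\rangle\dd s.
\end{equation}

\paragraph{Differentiating \eqref{eq:envelope}.}
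Apply $\nabla_\theta\nabla_\phi$ under the integrals, as the uniform bounds allow, and set $\phi=\theta$.
The product rule gives four terms.
Each is a bounded factor times one of $D$, $\nabla_\theta D$, $\nabla_\phi D$ and $\nabla_\theta\nabla_\phi D$.
Write $J=\nabla_\theta T_\theta$.
Up to the factor $1/\gamma$, these four quantities are the increments from $(z,w)$ to $(\bar z,\bar w)$ of
\[
c,\qquad J(z)^\top\nabla_1c,\qquad J(w)^\top\nabla_2c,\qquad J(z)^\top\nabla^2_{12}c\ J(w),
\]
where $c$ and its derivatives are evaluated at $(T_\theta(z),T_\theta(w))$.
Both $c$ and $\nabla c$ are Lipschitz on the compact set $\X^2$, being $C^1$ near it.
By the hypotheses, all four functions are therefore bounded and Lipschitz in $(z,w)$.
Their increments are thus $\OM(\varrho(z,\bar z)+\varrho(w,\bar w))$ for the metric $\varrho(z,\bar z)=\min\{\|z-\bar z\|,2\}$.
Hence
\[
\|\bar\HB(\theta)-\HB(\theta)\|\le K_2\,\langle\varrho,\kappa\rangle,
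\]
with $K_2$ independent of $\mu$, $\bar\mu$ and $\kappa$.

It remains to minimize over $\kappa$.
The Kantorovich--Rubinstein theorem \citep[Theorem 11.8.2]{dudley} applies to the bounded separable metric space $(\Z,\varrho)$.
It states that $\inf_\kappa\langle\varrho,\kappa\rangle$ equals the supremum of $|\langle\xi,\mu\rangle-\langle\xi,\bar\mu\rangle|$ over all $\xi$ that are $1$-Lipschitz for $\varrho$.
Such a $\xi$ is $1$-Lipschitz for the Euclidean norm and has $\osc\xi\le2$, so $\|\xi\|_\infty\le1$ after adding a constant.
Therefore $\inf_\kappa\langle\varrho,\kappa\rangle\le d_{bl}(\mu,\bar\mu)$. \qed

\end{document}
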